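# The Adaptive Conic Cubic Overestimation Method Can Stall on Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory and the $O(\epsilon^{-2})$ complexity bound of Zhao's Adaptive Conic Cubic Overestimation (ACCO) method assume that the matrices and horizontal vectors generated by the method are bounded. We show that this assumption cannot be removed, even for convex problems. We study the version with BFGS updates, horizontal vectors parallel to the gradient, exact model minimization, and regularization weights bounded away from zero. On a linear function, with a sufficiently large initial matrix, every iteration is very successful, yet the function values converge to a finite limit unless the gradient is an eigenvector of that matrix. We find the exact exponent at which the steps decay. With a constant weight, the method fails on a convex quadratic for an open set of initial data. With unit weight and an initial matrix of order $\sqrt\epsilon$, it can need $\epsilon^{-1/2-\omega(n-1)/4+o(1)}$ iterations, $\omega\approx2.75$, on smooth convex functions of $n$ variables with uniformly bounded initial level sets. If $n$ is unrestricted, it can need $2^{\Omega(\epsilon^{-1/2})}$ iterations.

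**Key words.** adaptive conic cubic overestimation, conic model, BFGS update, counterexample, complexity lower bound, Krylov determinant

## 1. Introduction

The subject of this paper is a regularization method for the smooth problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Zhao [1] joined the adaptive cubic regularization of Cartis, Gould and Toint [2, 3] (see also [4]) to the conic model of Davidon [5] and Sorensen [6]. The resulting ACCO method computes its steps from

$$c_k(s)=f(x_k)+\frac{g_k^Ts}{1+h_k^Ts}+\frac{s^TB_ks}{2(1+h_k^Ts)^2}+\frac{\sigma_k}{3}\|s\|^3, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. A distinctive feature of [1] is that the whole model, cubic term included, must interpolate $f$ and $\nabla f$ at the previous iterate. The convergence and $O(\epsilon^{-2})$ complexity analysis in [1] assumes bounds on the denominator in (1.2), together with

$$\sup_k\|B_k\|<\infty,\qquad \sup_k\|h_k\|<\infty. \tag{1.3}$$

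Condition (1.3) concerns the output of the algorithm, so it cannot be checked in advance. For convex $f$ one might expect it to be unnecessary. No such condition is needed in Powell's theorem on the BFGS method [7], and conic line search methods also have a global convergence theory on uniformly convex functions [8].

Two kinds of negative results are related to this question. The first kind consists of slow examples for regularization and trust region methods. They use exact Hessians [9], or prescribe matrices that grow like a power of $k$ [10, 11]. The second kind consists of failures of quasi-Newton line search methods. BFGS can fail on nonconvex functions [12, 13, 14] and on nonsmooth convex functions [15]. DFP can fail on strongly convex functions whose Hessian is not Lipschitz continuous [16]. Closest in spirit to our work, Asl and Overton [17] showed that scaled memoryless BFGS can stall on a nonsmooth piecewise linear function that is unbounded below. All these failures are driven by changes in the gradient. We know of no earlier counterexample for ACCO.

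Here we show that ACCO can fail when the gradient does not change at all. We use BFGS updates, horizontal vectors parallel to the gradient, exact model minimization, and weights $\sigma_k$ bounded away from zero. All of these choices are allowed in [1]. The results involve an explicit algebraic number $\omega\approx2.75$.

1. Let $f(x)=g^Tx$, and let the eigenvalues of $B_0$ be large compared with $\sqrt{\sigma_0\|g\|}$. If the Krylov space of $(B_0,g)$ has dimension $m+1\ge2$, then $f(x_k)-f(x_{k+1})=k^{-3\omega m/(2+\omega m)+o(1)}$. These decreases are summable (Theorem 4.4).
2. With a constant weight, the method fails on $f(x)=\frac12(e^Tx)^2$, $n\ge2$, for an open set of pairs $(x_0,B_0)$ (Theorem 4.5). For every $B_0\succ0$, including the identity, it fails on some smooth, possibly nonconvex, function that is bounded below (Theorem 4.7).
3. Bounded level sets do not restore the complexity bound. We prove lower bounds whose exponents grow linearly with $n$, for convex functions with a suitable $B_0$ (Theorem 5.1) and for general smooth functions with any $B_0$ (Theorem 5.2).

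As in [7], the proofs follow a trace and a determinant. The dependence on the dimension comes from a second determinant, that of a Krylov matrix.

Section 2 specifies the algorithm, and Section 3 derives exact recurrences from the optimality conditions of the model. Section 4 proves the failure of convergence. Section 5 contains the complexity lower bounds, and Section 6 closes the paper.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $e=(1,0,\dots,0)^T$. For $v\in R^n$, the vector $v_\perp$ is $v$ without its first entry.

## 2. The Method and the Algorithm

We study the following instance of Algorithm 2.1 of [1].

**Algorithm 2.1**

*Step 0.* Choose $x_0$, $B_0\succ0$, $\sigma_0>0$, $0<\eta_1\le\eta_2<1$ and $\epsilon\ge0$. Put $h_0=0$ and $k=0$.

*Step 1.* Terminate if $\|g_k\|<\epsilon$.

*Step 2.* Let $s_k$ be any global minimizer of $c_k$.

*Step 3.* Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[c_k(0)-c_k(s_k)]$. Accept $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$.

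*Step 4.* If $\rho_k>\eta_2$, the iteration is *very successful*, and any $\sigma_{k+1}\in(0,\sigma_k]$ may be chosen.

*Step 5.* With $\alpha_k=g_k^Ts_k+\sigma_{k+1}\|s_k\|^3$ and $\Delta_k=f(x_{k+1})-f(x_k)+\frac13\sigma_{k+1}\|s_k\|^3$, put

$$\gamma_k=\frac{\Delta_k-\sqrt{\Delta_k^2-\alpha_k\,g_{k+1}^Ts_k}}{\alpha_k},\qquad h_{k+1}=\frac{1-\gamma_k}{g_k^Ts_k}\,g_k, \tag{2.1}$$

$$y_k=\gamma_kg_{k+1}-\gamma_k^2\big(g_k+\sigma_{k+1}\|s_k\|s_k-\alpha_kh_{k+1}\big), \tag{2.2}$$

$$B_{k+1}=B_k+\frac{y_ky_k^T}{s_k^Ty_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}. \tag{2.3}$$

Increase $k$ by one and return to Step 1.

**Remark.**

(1) Step 5 consists of formulas (2.21), (2.15), (2.23) and (2.9) of [1]. The vector $h_0$ is left unspecified there.

(2) Every iteration analyzed below is very successful, so we omit the rules for the other cases.

(3) Every step analyzed below satisfies $\frac35\le1+h_k^Ts_k\le1$. Imposing the denominator bounds (2.25) of [1] as constraints in Step 2 would therefore change nothing.

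(4) The algorithm is invariant under rigid motions. It is also invariant under measuring $x$ in units of $\sqrt{\|g_0\|/\sigma_0}$ and $f$ in units of $\sqrt{\|g_0\|^3/\sigma_0}$. This scaling makes $\|g_0\|=\sigma_0=1$, and it divides $B_k$ and $\nabla^2f$ by $\sqrt{\sigma_0\|g_0\|}$.

## 3. Optimality conditions and recurrences

In view of Remark (4), we work with the normalized problem

$$f(x)=-e^Tx+\frac\mu2(e^Tx)^2,\qquad \mu\ge0,\qquad x_0=0,\qquad\sigma_0=1. \tag{3.1}$$

Thus $g_k=-G_ke$ with $G_k=1-\mu e^Tx_k$. Call the $k$-th model *aligned* if $B_k\succ0$, $G_k>0$, and $h_k$ is a nonpositive multiple of $e$. The initial model is aligned. Put $\nu_k=1+h_k^Ts_k$.

Our first lemma describes the minimizers of an aligned model. Equation (3.2) is the stationarity condition of [1, Lemma 3.1].

**Lemma 3.1** *An aligned model has a global minimizer. Every global minimizer satisfies $e^Ts_k>0$, $0<\nu_k\le1$ and*

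$$B_ks_k=-\nu_kg_k-\nu_k^2\sigma_k\|s_k\|\big(s_k+\|s_k\|^2h_k\big). \tag{3.2}$$

Proof. With $\nu=1+h_k^Ts$ and $w=s/\nu$, we have

$$c_k(s)-c_k(0)=g_k^Tw+\tfrac12w^TB_kw+\tfrac13\sigma_k\|s\|^3.$$

This tends to $+\infty$ as $\|s\|\to\infty$ or $\nu\to0$, and it takes negative values. So a minimizer exists, and each minimizer has $g_k^Tw<0$. Hence $e^Ts$ and $\nu$ have the same sign. Both are positive, because $e^Ts<0$ implies $\nu\ge1$. The gradient of the model is

$$\nu^{-1}(I-h_ks^T/\nu)(g_k+B_ks/\nu)+\sigma_k\|s\|s,$$

and $(I-h_ks^T/\nu)^{-1}=I+h_ks^T$. This gives (3.2). □

We may therefore write

$$s_k=A_k\begin{pmatrix}1\\u_k\end{pmatrix},\qquad A_k>0,\qquad U_k=\sqrt{1+\|u_k\|^2}.$$

Here $1/U_k$ is the cosine of the angle between $s_k$ and $-g_k$. Let $M_k$ be $B_k$ without its first row and column, and let $\lambda_k$ be the least eigenvalue of $M_k$. Define

$$\ell_k=\sigma_k\|s_k\|,\qquad q_k=\frac{\sigma_{k+1}}{\sigma_k},\qquad \tau_k=\frac{\sigma_k\|s_k\|^3}{G_kA_k},\qquad \bar\tau_k=q_k\tau_k,\qquad \chi_k=\frac{\mu A_k}{G_k},$$

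$$\delta_k=\gamma_k-1,\qquad a_k=q_k\gamma_k^2\ell_k,\qquad b_k=\nu_k^2\ell_k,\qquad P_k=\nu_k-\nu_k^3\tau_k.$$

These definitions and (3.2) give

$$A_k^2=\frac{G_k\tau_k}{\sigma_kU_k^3},\qquad \ell_k^2=\frac{\sigma_kG_k\tau_k}{U_k}, \tag{3.3}$$

$$s_k^TB_ks_k=G_kA_kP_k,\qquad (B_ks_k)_\perp=-b_kA_ku_k. \tag{3.4}$$

The next lemma links two consecutive steps.

**Lemma 3.2** *Suppose that the $k$-th model is aligned, $s_k$ is accepted, $\bar\tau_k<1$ and $\chi_k<1$. Put $D_k=(\frac23\bar\tau_k-\frac12\chi_k)^2+\frac13\bar\tau_k(1-\bar\tau_k)$. Then*

$$\delta_k=\frac{\frac23\bar\tau_k-\frac12\chi_k+\sqrt{D_k}}{1-\bar\tau_k}>0,\qquad S_k:=\frac{s_k^Ty_k}{G_kA_k}=2\gamma_k^2\sqrt{D_k}>0. \tag{3.5}$$

*The next model is aligned, $\nu_{k+1}=1-\delta_kA_{k+1}/A_k$, and*

$$M_{k+1}=M_k+\kappa_k\ell_k\frac{u_ku_k^T}{U_k^2},\qquad \kappa_k:=\tau_k\Big(\frac{q_k^2\gamma_k^4}{S_k}-\frac{\nu_k^4}{P_k}\Big), \tag{3.6}$$

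$$(M_{k+1}+b_{k+1}I)u_{k+1}=(M_{k+1}+a_kI)u_k, \tag{3.7}$$

$$\frac{G_{k+1}P_{k+1}}{A_{k+1}}=\frac{G_kS_k}{A_k}-(u_{k+1}-u_k)^T(a_ku_k+b_{k+1}u_{k+1}). \tag{3.8}$$

Proof. The numbers $\alpha_k$, $\Delta_k$ and $g_{k+1}^Ts_k$ equal $-G_kA_k$ times $1-\bar\tau_k$, $1-\frac12\chi_k-\frac13\bar\tau_k$ and $1-\chi_k$, respectively. So the radicand in (2.1) is $G_k^2A_k^2D_k$, which gives the formula for $\delta_k$. Since

$$\alpha_k\gamma_k^2-2\Delta_k\gamma_k+g_{k+1}^Ts_k=0, \tag{3.9}$$

we obtain

$$s_k^Ty_k=\gamma_kg_{k+1}^Ts_k-\gamma_k^3\alpha_k=2\gamma_k^2(\Delta_k-\alpha_k\gamma_k).$$

This proves (3.5), and so $B_{k+1}\succ0$. Also $h_{k+1}=-\delta_ke/A_k$ and $G_{k+1}=(1-\chi_k)G_k$. Thus the next model is aligned, and $\nu_{k+1}$ is as stated.

By (2.2), $(y_k)_\perp=-a_kA_ku_k$. Insert this and (3.4) in (2.3), and use $A_k\ell_kU_k^2/G_k=\tau_k$. The result is (3.6).

Finally, let $v=s_k/A_k$ and $v'=s_{k+1}/A_{k+1}$. From $B_{k+1}s_k=y_k$ and (3.4),

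$$(B_{k+1}v)_\perp=-a_ku_k,\qquad (B_{k+1}v')_\perp=-b_{k+1}u_{k+1}.$$

The first entry of $v'-v$ is zero, so subtraction gives (3.7). Evaluating $(v'-v)^TB_{k+1}(v'+v)$ gives (3.8). □

Equation (3.7) shows the source of the failure. The cubic term enters the interpolation with the factor $\gamma_k^2>1$, but it enters the next minimization with the factor $\nu_{k+1}^2<1$. When consecutive values of $\ell_k$ are close, $a_k>b_{k+1}$, and the step turns away from $-g_k$.

We next study the scalar map that will govern $\tau_k$. For $\delta,\theta\in[0,1]$, let

$$Q(\delta)=\frac{3}{(1+\delta)(1+3\delta)},\qquad V(\delta)=\frac{2(1+\delta)(1+2\delta)}{1+3\delta},\qquad Z(\delta)=\delta\sqrt{Q(\delta)},$$

$$F(\theta,\delta)=1-\theta-\theta^2(1-\theta)^3Q(\delta)-\theta V(\delta).$$

We have $Q\le3$, $V\ge2$ and

$$\frac{Q'}{Q}=-\frac{2(2+3\delta)}{(1+\delta)(1+3\delta)},\qquad V'=\frac{4\delta(2+3\delta)}{(1+3\delta)^2},\qquad Z'=\frac{(1+2\delta)\sqrt Q}{(1+\delta)(1+3\delta)}.$$

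In particular, $Z$ maps $[0,1]$ onto $[0,\sqrt{3/8}]$ and has a Lipschitz inverse. When $\chi_k=0$, equation (3.9) and the identity $S_k=\gamma_k^3(1-\bar\tau_k)-\gamma_k$ become

$$\bar\tau_k=Z(\delta_k)^2,\qquad S_k=\delta_kV(\delta_k). \tag{3.10}$$

**Lemma 3.3** *We have $\partial F/\partial\theta\le-1$ on $[0,1]^2$, and $F(\cdot,\delta)$ has a unique zero $\Theta(\delta)$, which lies in $(0,\frac13)$. The map $\Phi$ defined by*

$$\Phi(Z(\delta))=\Theta(\delta)\sqrt{Q(\delta)}$$

*sends $[0,\sqrt{3/8}]$ into $[0,\sqrt{1/3}]$ and satisfies $|\Phi'|\le\vartheta:=\frac{11}{12}$.*

Proof. Since $\theta(1-\theta)^2\le\frac4{27}$,

$$-\partial F/\partial\theta=1+V+Q\,\theta(1-\theta)^2(2-5\theta)\ge3-\tfrac43>1.$$

Also $F(0,\delta)=1$ and $F(1/(1+V),\delta)<0$. Hence $0<\Theta<1/(1+V)\le\frac13$, which also gives the range of $\Phi$.

At $\theta=\Theta$ we have $-\partial F/\partial\theta\ge1+V\ge3$. Implicit differentiation therefore yields

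$$-\frac{V'}{(1+V)^2}\le\Theta'\le\frac{\Theta|Q'|}{9}.$$

Moreover,

$$\Phi'(Z(\delta))=\frac{(1+\delta)(1+3\delta)}{1+2\delta}\Big(\Theta'-\frac{\Theta|Q'|}{2Q}\Big).$$

This is negative because $2Q<9$. Since $(1+V)^2\ge\frac92V$ for $V\ge2$,

$$-\Phi'\le\frac29\cdot\frac{2\delta(2+3\delta)}{(1+2\delta)^2}+\Theta\,\frac{2+3\delta}{1+2\delta}\le\frac29\cdot\frac{10}9+\frac23<\frac{11}{12}.\qquad\square$$

Thus $\Phi$ has a unique fixed point $Z(\delta_*)$. It is characterized by $\Theta(\delta_*)=\delta_*$, that is, by $F(\delta_*,\delta_*)=0$. Clearing denominators gives

$$3\delta_*^5-13\delta_*^4-4\delta_*^3-12\delta_*^2+\delta_*+1=0.$$

The polynomial changes sign between $0.301$ and $0.302$, so $\delta_*$ lies in that interval. Define

$$\omega=\frac{(1+\delta_*)^2(1+2\delta_*)}{3\delta_*(1+\delta_*^2)}\in(2.74,\,2.77). \tag{3.11}$$

Put $\gamma_*=1+\delta_*$, $\nu_*=1-\delta_*$, $\tau_*=Z(\delta_*)^2\approx0.110$ and $S_*=\delta_*V(\delta_*)$. The equation $F(\delta_*,\delta_*)=0$ says that $P_*:=\nu_*-\nu_*^3\tau_*$ equals $S_*$. Substitution gives

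$$\kappa_*:=\frac{\tau_*(\gamma_*^4-\nu_*^4)}{S_*}=\frac{4\delta_*}{\omega}\approx0.44,\qquad \gamma_*^2-\nu_*^2=\omega\kappa_*\approx1.21. \tag{3.12}$$

## 4. Convergence analysis

In this section $\epsilon=0$, so the algorithm does not terminate. The absolute constant $\Lambda\ge6$ below is fixed in Lemma 4.1.

**Assumption 4.1**

A1. The sequence $\{\sigma_k\}$ is nonincreasing and has a positive limit.

A2. The problem is (3.1), with $B_0\succeq\Lambda I$ and $\mu\le1/\Lambda$. Either $\mu=0$, or $\sigma_k=1$ for all $k$.

All iterations will be very successful, so A1 covers every choice in Step 4 that keeps $\sigma_k$ above a positive constant. Such a lower bound is also imposed in the $O(\epsilon^{-3/2})$ analysis of [3].

We first remove the directions that play no role. Let $\mathcal K=\operatorname{span}\{e,B_0e,B_0^2e,\dots\}$ have dimension $m+1$. Suppose that the $k$-th model is aligned and that $B_k\mathcal K\subset\mathcal K$. By (3.2), $(B_k+b_kI)s_k$ is a multiple of $e$. Hence $s_k,y_k\in\mathcal K$, the matrix $B_{k+1}$ leaves $\mathcal K$ invariant, and $B_{k+1}=B_k$ on $\mathcal K^\perp$. So we may restrict the algorithm to $\mathcal K$.

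*In Lemmas 4.1–4.3 we therefore take $n=m+1$.* If $m=0$, we put $U_k=1$ and $\lambda_k=\infty$.

The first lemma shows that the algorithm is well defined and follows the map $\Phi$.

**Lemma 4.1** *There are absolute constants $\Lambda$ and $C_0$ such that, under A1 and A2, the following statements hold as long as $G_0,\dots,G_k\ge\frac12$.*

*(a) Iteration $k$ is well defined, the hypotheses of Lemma 3.2 hold, and*

$$\rho_k>1,\qquad \tau_k\le\tfrac38,\qquad \nu_k\ge\tfrac35,\qquad \ell_k\le1,\qquad \lambda_{k+1}\ge\Lambda/2,$$

$$\max\{|\kappa_k|,\,a_k,\,b_{k+1}\}\le C_0\le\lambda_{k+1}/10.$$

*(b) There is an index $k_0$, depending only on $\{\sigma_j\}$, such that for $k\ge k_0$,*

$$\tau_k\ge0.1,\qquad 0.4\le\kappa_k\le0.5,\qquad 1.1\,\ell_k\le a_k-b_{k+1}\le1.3\,\ell_k. \tag{4.1}$$

*(c) If $\mu=0$ and $\lambda_k\to\infty$, then $\delta_k\to\delta_*$, $\kappa_k\to\kappa_*$ and $(a_k-b_{k+1})/\ell_k\to\omega\kappa_*$.*

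Proof. In this proof all $O$-constants are absolute and independent of $\Lambda$, and $\Lambda$ is taken sufficiently large. We use induction on the statement that the $k$-th model is aligned, $\tau_k\le\frac38$, $\nu_k\ge\frac35$ and $\lambda_k\ge\Lambda/2$.

For $k=0$ we have $\nu_0=1$ and $\lambda_0\ge\Lambda$. By (3.4), $\Lambda\|s_0\|^2\le A_0\le\|s_0\|$, so $\tau_0\le\Lambda^{-2}$. Now assume the statement up to index $k$.

*The current iteration.* By (3.3) and A2, $\ell_k\le\sqrt{\sigma_k}\le1$ and $\chi_k\le2\mu\sqrt{\bar\tau_k}$. By (3.4),

$$\rho_k=\frac{1-\chi_k/2}{\frac1{2\nu_k}+\frac{\nu_k\tau_k}2-\frac{\tau_k}3}\ge\frac{1-\chi_k/2}{\frac56+\frac1{16}}>1.$$

So Lemma 3.2 applies. Let $\hat\delta=Z^{-1}(\sqrt{\bar\tau_k})\in(0,1]$. Then $\chi_k=O(\mu\hat\delta)$. Since $\sqrt{D_k}$ is $\frac12$-Lipschitz in $\chi_k$, formulas (3.5) and (3.10) give

$$\delta_k=\hat\delta\,(1+O(\mu)),\qquad S_k=\hat\delta\,(V(\hat\delta)+O(\mu)). \tag{4.2}$$

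We have $\bar\tau_k\le3\hat\delta^2$ and $\tau_k\nu_k^4/P_k\le\tau_k/(1-\tau_k)<1$. Hence $\kappa_k=O(1)$ and $\kappa_k\ge-1$. By (3.6), $\lambda_{k+1}\ge\Lambda/2-1$, and so

$$\varepsilon_k:=\mu+1/\lambda_{k+1}\le4/\Lambda.$$

*The next step.* Let $L=\sqrt{\sigma_{k+1}/U_k}\le1$. By (3.3), $a_k=O(L)$, so (3.7) gives $U_{k+1}\le2U_k$. Since $\nu_{k+1}>0$, (3.3) and (4.2) give

$$A_{k+1}<A_k/\delta_k=O\big(1/(LU_k^2)\big),\qquad b_{k+1}\le\sigma_{k+1}A_{k+1}U_{k+1}=O(L).$$

By (3.7) again,

$$\|u_{k+1}-u_k\|=|a_k-b_{k+1}|\,\|(M_{k+1}+b_{k+1}I)^{-1}u_k\|=O(\varepsilon_kU_k).$$

Put $\theta=1-\nu_{k+1}=\delta_kA_{k+1}/A_k\in(0,1)$. Then

$$\tau_{k+1}=\frac{\bar\tau_k\,\theta^2}{\delta_k^2(1-\chi_k)}\Big(\frac{U_{k+1}}{U_k}\Big)^3=\theta^2Q(\hat\delta)\,(1+O(\varepsilon_k)).$$

Multiply (3.8) by $A_{k+1}/G_k$. By the preceding bounds its last term becomes $O(\varepsilon_k)$, so

$$(1-\chi_k)P_{k+1}=\theta S_k/\delta_k+O(\varepsilon_k).$$

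The last two displays and (4.2) give $F(\theta,\hat\delta)=O(\varepsilon_k)$. Lemma 3.3 now yields

$$\theta=\Theta(\hat\delta)+O(\varepsilon_k),\qquad \sqrt{\tau_{k+1}}=\Phi(\sqrt{q_k\tau_k})+O(\varepsilon_k). \tag{4.3}$$

In particular, $\nu_{k+1}\ge\frac35$ and $\tau_{k+1}\le\frac38$.

*Distance from the fixed point.* Define

$$E_k'=\vartheta^k+\sum_{j\le k}\vartheta^{k-j}(1-q_j),\qquad E_k=E_k'+\sum_{j\le k}\vartheta^{k-j}\varepsilon_j\le E_k'+\frac{48}\Lambda.$$

Since $\Phi$ is a contraction, (4.3) at the earlier indices gives $\sqrt{\tau_k}=\sqrt{\tau_*}+O(E_k)$. By (4.2) and (4.3), the numbers $\delta_k$, $S_k$ and $\nu_{k+1}$ are within $O(E_k)$ of their starred values. The same holds for $\nu_k$ and $P_k$, because $E_0\ge1$ and $E_{k-1}\le E_k/\vartheta$.

Note that $\ell_{k+1}/\ell_k=q_k\theta U_{k+1}/(\delta_kU_k)$. By (3.12), there is an absolute constant $\bar E>0$ such that $E_k\le\bar E$ implies

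$$\kappa_k=\kappa_*+O(E_k),\qquad (a_k-b_{k+1})/\ell_k=\omega\kappa_*+O(E_k), \tag{4.4}$$

and also implies (4.1). The first estimate in (4.4) holds for $E_k>\bar E$ as well, since $\kappa_k=O(1)$.

*Closing the induction.* Because $\kappa_*>0$ and $\Lambda$ is large, we have $\kappa_j\ge-CE_j'$ for all $j\le k$, with $C$ absolute. Also $\sqrt{\sigma_j}(1-q_j)\le2(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}})$. Hence (3.6) gives

$$\lambda_{k+1}\ge\Lambda-C\sum_{j\le k}\sqrt{\sigma_j}\,E_j'\ge\Lambda-12C\Big(1+\sum_{j\le k}\sqrt{\sigma_j}(1-q_j)\Big)\ge\Lambda-36C\ge\frac\Lambda2.$$

This completes the induction and proves (a).

By A1, $q_k\to1$, so $E_k'\to0$. Taking $\Lambda\ge96/\bar E$ proves (b). Under the hypotheses of (c) we have $E_k\to0$, which proves (c). □

For an $m\times m$ matrix $M$ and $u\in R^m$, define the Krylov determinant

$$K(M,u)=|\det(u,Mu,\dots,M^{m-1}u)|,$$

and define it in the same way in other dimensions. Write $K_k=K(M_k,u_k)$. The next lemma uses the invariance of this determinant under rank-one feedback, which is familiar from linear control theory [18].

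**Lemma 4.2** *In the setting of Lemma 4.1, let $m\ge1$. Then*

$$K_0\ge\frac{K(B_0,e)}{(2\|B_0\|)^m}>0,\qquad K_{k+1}\ge2^{-m}K_k, \tag{4.5}$$

$$\log\frac{K_{k+1}}{K_k}\ge\ell_k\operatorname{tr}M_{k+1}^{-1}\qquad(k\ge k_0), \tag{4.6}$$

$$K_k\le U_k^m\Big(\frac{2\operatorname{tr}M_k}{m}\Big)^{m(m-1)/2}. \tag{4.7}$$

Proof. Let $v=(B_0e)_\perp$. The vector $(B_0^je)_\perp$ equals $M_0^{j-1}v$ plus a combination of $v,\dots,M_0^{j-2}v$. So $K(B_0,e)=K(M_0,v)$, and this is positive because $n=\dim\mathcal K$. By (3.4), $v=-(M_0+b_0I)u_0$ with $b_0\le1$. This proves the bound on $K_0$.

By (3.6), $M_{k+1}^ju_k$ equals $M_k^ju_k$ plus a combination of $u_k,\dots,M_k^{j-1}u_k$. Hence $K(M_{k+1},u_k)=K_k$. By (3.7), $u_{k+1}$ is the image of $u_k$ under a matrix that commutes with $M_{k+1}$. Therefore

$$K_{k+1}=K_k\prod_\lambda\frac{\lambda+a_k}{\lambda+b_{k+1}},$$

where $\lambda$ runs over the eigenvalues of $M_{k+1}$. Each factor is at least $\frac12$. For $k\ge k_0$, its logarithm is at least $(a_k-b_{k+1})/(\lambda+a_k)\ge\ell_k/\lambda$. This proves (4.5) and (4.6).

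Let $\lambda^{(i)}$ be the eigenvalues of $M_k$, and let $u^{(i)}$ be the coordinates of $u_k$ in an orthonormal eigenbasis. Vandermonde's formula gives

$$K_k=\prod_i|u^{(i)}|\prod_{i<j}|\lambda^{(i)}-\lambda^{(j)}|\le U_k^m\prod_{i<j}(\lambda^{(i)}+\lambda^{(j)}).$$

The arithmetic–geometric mean inequality now gives (4.7). □

Put $t_k=\sum_{j<k}\ell_j$. When $\sigma_k\equiv1$, this is the length of the path travelled. Comparing (4.6) with (4.7) shows that the steps must become nearly orthogonal to the gradient.

**Lemma 4.3** *In the setting of Lemma 4.1, let $m\ge1$. There is a constant $C_1\ge1$, depending only on $\{\sigma_j\}$, such that*

$$U_k\ge\frac{K(B_0,e)^{1/m}}{(C_1\|B_0\|)^{(m+1)/2}}\Big(\frac{t_k}{C_1m\|B_0\|}\Big)^{m+1/2}\qquad(k\ge k_0). \tag{4.8}$$

*Moreover, $\sum_{j\le k}A_j\le\bar A$. Here $\bar A$ depends only on $m$, $\{\sigma_j\}$, an upper bound for $\|B_0\|$ and a positive lower bound for $K(B_0,e)$.*

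Proof. Let $T=Cm\|B_0\|$, where $C$ depends only on $k_0$ and is so large that $T\ge k_0+2$ and $T\ge m\|B_0\|+C_0k_0$. For $k\ge k_0$ put $T_k=T+\frac12(t_k-t_{k_0})$. By (3.6) and Lemma 4.1,

$$\operatorname{tr}M_k\le T_k,\qquad T_k\ge\tfrac12t_k,\qquad T_k/T_{k+1}\ge\tfrac34.$$

Since $\operatorname{tr}M^{-1}\ge m^2/\operatorname{tr}M$ for $M\succ0$, inequality (4.6) gives

$$\log\frac{K_{k+1}}{K_k}\ge2m^2\,\frac{T_{k+1}-T_k}{T_{k+1}}\ge\frac32m^2\log\frac{T_{k+1}}{T_k}.$$

So $K_k\ge2^{-mk_0}K_0(T_k/T)^{3m^2/2}$. By (4.7),

$$U_k\ge2^{-k_0}K_0^{1/m}\,(2T/m)^{-(m-1)/2}\,(T_k/T)^{m+1/2}.$$

Together with (4.5), this proves (4.8) with $C_1=\max\{2^{k_0+1},2C\}$.

Since $U_j\ge1$ and $t_j\le j$, it follows that $U_j\ge c(1+t_j)^{3/2}$ for all $j\le k$, where $c>0$ depends only on the stated quantities. Finally,

$$A_j=\frac{t_{j+1}-t_j}{\sigma_jU_j},\qquad t_{j+1}-t_j\le1.$$

Comparison with $\int_0^\infty(1+t)^{-3/2}dt$ bounds the sum of the $A_j$. □

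We can now determine the behaviour of the method on linear functions.

**Theorem 4.4** *Let $f(x)=g^Tx$ with $g\ne0$, let A1 hold, and let $B_0\succeq\Lambda\sqrt{\sigma_0\|g\|}\,I$. Let $m+1$ be the dimension of $\operatorname{span}\{g,B_0g,B_0^2g,\dots\}$. Then Algorithm 2.1 is well defined, and $\rho_k>1$ for every $k$.*

*If $m=0$, then $f(x_k)\to-\infty$. If $m\ge1$ and*

$$p=\frac{\omega m}{2+\omega m},$$

*then*

$$\|s_k\|=k^{-p+o(1)},\qquad f(x_k)-f(x_{k+1})=k^{-3p+o(1)},$$

$$\|h_k\|=k^{3p+o(1)},\qquad \|B_k\|=k^{1+3p+o(1)}.$$

*In this case $3p>1.7$, so $f(x_k)$ converges to a finite limit.*

Proof. By Remark (4) and the restriction to $\mathcal K$, we may assume A2 with $\mu=0$ and $n=m+1$. Then $G_k=1$, and Lemma 4.1 applies to all $k$. If $m=0$, then (3.3) and (4.1) give $A_k^2\ge0.1$ for $k\ge k_0$, so $f(x_k)\to-\infty$.

Let $m\ge1$ and $k\ge k_0$. Constants may now depend on $B_0$ and $\{\sigma_j\}$. Put

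$$z_k=\frac{\ell_k\,u_k^TM_{k+1}^{-1}u_k}{U_k^2}\in\Big(0,\frac{\ell_k}{\lambda_{k+1}}\Big].$$

From (3.6), and from (3.7) written in an eigenbasis of $M_{k+1}$, we get

$$\frac{\det M_k}{\det M_{k+1}}=1-\kappa_kz_k,\qquad \frac{U_{k+1}^2}{U_k^2}=1+2\,\frac{a_k-b_{k+1}}{\ell_k}\,z_k\big(1+O(1/\lambda_{k+1})\big). \tag{4.9}$$

The second identity gives $\log U_k=O(1+t_k)$. By (3.3) and (4.1), $\ell_k\ge\exp(-O(1+t_k))$, and hence $t_k\to\infty$.

We have $\operatorname{tr}M_k=O(t_k)$. Comparing the two identities in (4.9) by means of (4.1), we obtain

$$\log U_k=O(1+\log\det M_k)=O(\log t_k).$$

So $\log K_k\le O(\log t_k)$ by (4.7). On the other hand, $M_k$ is nondecreasing for $k\ge k_0$, and (4.6) gives

$$\log\frac{K_k}{K_{k_0}}\ge\sum_{j=k_0}^{k-1}\frac{\ell_j}{\lambda_{j+1}}\ge\frac{t_k-t_{k_0}}{\lambda_k}.$$

Thus $\lambda_k\ge c\,t_k/\log t_k$ for some $c>0$ and all large $k$. Every eigenvalue of $M_k$ is therefore $t_k^{1+o(1)}$, and $\det M_k=t_k^{m+o(1)}$.

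Lemma 4.1(c) now applies, and $z_k\to0$. By (4.9),

$$\frac{\log U_{k+1}-\log U_k}{\log\det M_{k+1}-\log\det M_k}\to\omega.$$

The Stolz–Cesàro theorem gives $U_k=t_k^{\omega m+o(1)}$. By (3.3), $\ell_k=t_k^{-\omega m/2+o(1)}$. Since the increments of $t_k$ are at most one, comparison with an integral yields

$$k=\sum_{j<k}\frac{t_{j+1}-t_j}{\ell_j}=t_k^{1+\omega m/2+o(1)}.$$

So $t_k=k^{1-p+o(1)}$ and $U_k=k^{2p+o(1)}$. The rates for $\|s_k\|$, for $f(x_k)-f(x_{k+1})=A_k$ and for $\|h_{k+1}\|=\delta_k/A_k$ follow from (3.3). Finally, (3.4) gives

$$e^TB_ke=P_k/A_k+2b_k\|u_k\|^2+u_k^TM_ku_k=k^{1+3p+o(1)},$$

and $e^TB_ke\le\|B_k\|\le e^TB_ke+\operatorname{tr}M_k$. □

All estimates in this proof, including the $o(1)$ terms, are uniform over the choice of minimizers in Step 2. For almost every $B_0$ we have $m=n-1$, so stalling is the typical behaviour when $n\ge2$.

A linear function is not bounded below. The next theorem shows the same failure on a convex quadratic that has minimizers.

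**Theorem 4.5** *Let $n\ge2$, $f(x)=\frac12(e^Tx)^2$, and $\sigma_k=\sigma>0$ for all $k$. There is a nonempty open set of pairs $(x_0,B_0)$, with $B_0\succ0$, for which*

$$\rho_k>1\quad\text{and}\quad\|g_k\|\ge\tfrac12\|g_0\|>0\qquad\text{for all }k.$$

Proof. Choose a nonempty bounded open set $\mathcal B$ of symmetric matrices $\hat B\succeq\Lambda I$ on which $K(\hat B,e)$ is bounded away from zero. Let $\bar A$ be the corresponding constant of Lemma 4.3 for unit weights. It does not depend on $\mu$. Consider the open set of pairs such that

$$e^Tx_0<0,\qquad \mu:=(\sigma|e^Tx_0|)^{-1/2}<\min\{1/\Lambda,\,1/(2\bar A)\},\qquad \mu B_0\in\mathcal B.$$

After the scaling in Remark (4), A2 holds with this $\mu$ and with $m=n-1$. If $G_0,\dots,G_k\ge\frac12$, then $G_{k+1}\ge1-\mu\bar A\ge\frac12$. Induction and Lemma 4.1 finish the proof. □

These theorems place conditions on $B_0$. The following lemma shows that $2n$ preliminary iterations can produce those conditions from any initial matrix.

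**Lemma 4.6** *Fix $n\ge2$, $B_0\succ0$, $\eta_2<1$ and a sequence $\{\sigma_k\}$ satisfying A1. There are $\epsilon_0>0$, a unit vector $w$, a point $x_0$, and a $C^\infty$ function $\phi$ with compact support in $\{w^Tx<0\}$, with the following property. On $f(x)=-\epsilon_0w^Tx+\phi(x)$, the first $2n$ iterations are very successful and have $\|g_k\|\ge\epsilon_0$, and*

$$x_{2n}=0,\qquad h_{2n}=0,\qquad B_{2n}\succeq\Lambda\sqrt{\sigma_{2n}\epsilon_0}\,I,\qquad K(B_{2n},w)>0.$$

Proof. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $B_0$, with eigenvalues $\beta_i$. Choose $\xi_i\in(0,1)$ so that the numbers $(1-\xi_i)\beta_i$ are distinct. Let $w=n^{-1/2}\sum_iv_i$. For small $\zeta>0$, put $\epsilon_0=\zeta^{n+1}$ and prescribe

$$g_{2i-2}=-\zeta^iv_i,\qquad g_{2i-1}=-\xi_i\zeta^iv_i\quad(1\le i\le n),\qquad g_{2n}=-\epsilon_0w.$$

For $k<2n$, let $s_k$ be the unique minimizer of the model with $h_k=0$, and prescribe

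$$f(x_{k+1})-f(x_k)=\tfrac12(g_k+g_{k+1})^Ts_k+\tfrac16\sigma_{k+1}\|s_k\|^3.$$

Then $2\Delta_k=\alpha_k+g_{k+1}^Ts_k$. Provided that

$$\alpha_k<\min\{0,\,g_{k+1}^Ts_k\}, \tag{4.10}$$

Step 5 gives $\gamma_k=1$, $h_{k+1}=0$, $y_k=g_{k+1}-g_k-\sigma_{k+1}\|s_k\|s_k$ and $s_k^Ty_k>0$.

We show by induction that, as $\zeta\to0$, $B_k$ tends to a positive definite matrix that is diagonal in the basis $\{v_i\}$. Let $k\in\{2i-2,2i-1\}$, and let $\beta$ be the $i$-th diagonal entry of that limit. We have $g_{k+1}/\|g_k\|\to-\xi v_i$, where $\xi=\xi_i$ for even $k$ and $\xi=0$ for odd $k$. Therefore

$$s_k/\|g_k\|\to v_i/\beta,\qquad \alpha_k/\|g_k\|^2\to-1/\beta,\qquad g_{k+1}^Ts_k/\|g_k\|^2\to-\xi/\beta,\qquad \rho_k\to1+\xi.$$

For small $\zeta$, then, (4.10) holds, $\rho_k>\eta_2$ and $w^Ts_k>0$. Also $y_k/\|g_k\|\to(1-\xi)v_i$. In the limit, (2.3) replaces $\beta$ by $(1-\xi)\beta$ and leaves the other entries unchanged.

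Thus $B_{2n}\to\sum_i(1-\xi_i)\beta_iv_iv_i^T$. Both conditions on $B_{2n}$ hold for small $\zeta$, and so does $\|g_k\|\ge\epsilon_0$. Translate the points and the values so that $x_{2n}=0$ and $f(x_{2n})=0$. The points $x_0,\dots,x_{2n-1}$ are distinct and lie in $\{w^Tx<0\}$. A sum $\phi$ of bump functions supported near them supplies the prescribed values and gradients. □

**Theorem 4.7** *Fix $n\ge2$, $B_0\succ0$, $\eta_2<1$ and a sequence $\{\sigma_k\}$ satisfying A1. There are a starting point and a $C^\infty$ function, bounded below and with bounded derivatives of every positive order, for which all iterations are very successful and $\inf_k\|g_k\|>0$.*

Proof. Use the function of Lemma 4.6. From index $2n$ on, the iterates are those of Theorem 4.4 for $-\epsilon_0w^Tx$, since those iterates stay in $\{w^Tx\ge0\}$. By Lemma 4.3 there is a number $\bar z$, independent of the choices in Step 2, with $w^Tx_k<\bar z$ for all $k$. Replace $-\epsilon_0w^Tx$ by a smooth function of $w^Tx$ that agrees with it for $w^Tx\le\bar z$ and is constant for $w^Tx\ge\bar z+1$. The iterates do not change. □

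## 5. Complexity analysis

The functions above have unbounded level sets. We now give lower bounds for problems with bounded level sets.

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=2$ on $[2,\infty)$. Define

$$\Psi(x)=-e^Tx+\psi(\|x\|).$$

This function is convex and $C^\infty$, and it is linear on the unit ball. Its derivatives of each positive order are bounded in operator norm, independently of $n$. Since $\psi(r)\ge2\max\{r-2,0\}$, we have $\Psi\ge-2$, and the level set $\{\Psi\le\Psi(0)\}$ lies in the ball of radius $4$.

Let $J_n$ be the $n\times n$ tridiagonal matrix with $3$ on the diagonal and $-1$ next to it. Then $I\preceq J_n\preceq5I$ and $K(J_n,e)=1$.

**Theorem 5.1** *Let $n\ge2$ and $0<\epsilon\le1$. Apply Algorithm 2.1 with tolerance $\epsilon$ to the convex function $f=\epsilon\Psi$, with $x_0=0$, $B_0=\Lambda\sqrt\epsilon\,J_n$ and $\sigma_0=1$. Keep $\sigma_k$ unchanged on very successful iterations. Let $N$ be the first index with $\|g_N\|<\epsilon$, or $N=\infty$ if there is none.*

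*(a) For fixed $n$, as $\epsilon\to0$,*

$$N\ge\epsilon^{-\frac12-\frac{\omega(n-1)}4+o(1)}. \tag{5.1}$$

*(b) There is an absolute constant $C_2$ such that, for all $n$ and $\epsilon$,*

$$N\ge(C_2n\sqrt\epsilon)^{-(n-1)/2}. \tag{5.2}$$

*In particular, for small $\epsilon$ and $n=\lfloor1/(4C_2\sqrt\epsilon)\rfloor$, we have $N\ge2^{n-1}=2^{\Omega(\epsilon^{-1/2})}$.*

Proof. Put $d=\epsilon^{-1/2}$. After the scaling in Remark (4), the initial matrix is $\Lambda J_n$, the tolerance is $1$, and the objective equals $-e^Tx$ on the ball of radius $d$. Until the iterates leave this ball, they are those of Theorem 4.4 with $m=n-1$, and the stopping test fails. So if $N$ is finite, the run on the linear function has $t_N>d$. Since $t_k=k^{2/(2+\omega m)+o(1)}$, this proves (a).

For (b), insert $K(\Lambda J_n,e)=\Lambda^{m(m+1)/2}$ and $\|\Lambda J_n\|\le5\Lambda$ in (4.8). This gives an absolute constant $C\ge k_0+2$ such that

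$$U_k\ge\big(t_k/(Cm)\big)^{m+1/2}\qquad(k\ge k_0).$$

Take $C_2=2C$. If $d<2Cm$, then (5.2) follows from $N\ge1$.

Otherwise, every index with $t_k\ge d/2$ satisfies $k\ge k_0$, and by (3.3),

$$\ell_k\le U_k^{-1/2}\le\big(d/(2Cm)\big)^{-m/2}.$$

The first such index has $t_k\le d/2+1\le d-1$. At least $(d/(2Cm))^{m/2}$ further steps are needed before $t_k$ exceeds $d$. □

The exponent of $1/\epsilon$ in (5.1) is about $1.19$ for $n=2$, $1.88$ for $n=3$ and $2.56$ for $n=4$. From four variables on, it exceeds the exponent $2$ of [1, Theorem 5.4]. The two results are compatible because the constant in [1] depends on the bounds in (1.3).

These problems are easy if the model is never updated. Keep $h_k=0$, $B_k=B_0$ and $\sigma_k=1$. For small $\epsilon$ we have $\nabla^2f\preceq B_0$, so $\rho_k\ge1$. While $\|g_k\|\ge\epsilon$, a step of length $\sqrt\epsilon/(6\Lambda)$ along $-g_k$ lowers the model by at least $\epsilon^{3/2}/(12\Lambda)$. Since $f(x_0)-\inf f\le2\epsilon$, at most $24\Lambda\epsilon^{-1/2}$ iterations are needed, in every dimension. The loss in (5.1) and (5.2) is therefore caused by Step 5.

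In Theorem 5.1 the initial matrix depends on $\epsilon$. Our last theorem allows any initial matrix and keeps the tolerance fixed, while the size of the level set grows.

**Theorem 5.2** *Fix $n\ge2$, $B_0\succ0$, $\eta_2<1$, and a sequence $\{\sigma_k\}$ satisfying A1, to be used as long as the iterations are very successful. There are $\epsilon>0$, $x_0$, and $C^\infty$ functions $f_d$, defined for large $d$ and not necessarily convex, with the following properties.*

*(a) The derivatives of $f_d$ of each positive order are bounded independently of $d$.*

*(b) Both $f_d(x_0)-\inf f_d$ and the diameter of $\{f_d\le f_d(x_0)\}$ are $O(d)$.*

*(c) Algorithm 2.1 needs at least $d^{\,1+\omega(n-1)/2-o(1)}$ iterations to reach $\|g_k\|<\epsilon$.*

Proof. Take $\epsilon=\epsilon_0$, $w$, $x_0$ and $\phi$ from Lemma 4.6, and rotate the coordinates so that $w=e$. Define

$$f_d(x)=\epsilon d\,\Psi(x/d)+\phi(x).$$

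Statements (a) and (b) follow from the properties of $\Psi$. On the ball of radius $d$, the function $f_d$ agrees with the function of Lemma 4.6. Hence the algorithm cannot terminate before it leaves that ball. Theorem 4.4, applied from index $2n$ with $m=n-1$, shows that up to that moment

$$\|x_k\|\le\sum_{j=2n}^{k-1}\|s_j\|=k^{2/(2+\omega(n-1))+o(1)}.$$

This proves (c). □

## 6. Conclusions

The boundedness condition (1.3) cannot be dropped from the convergence and complexity theory of ACCO. For the version studied here it typically fails on linear functions when the initial matrix is large. With a constant weight, the method can fail on a convex quadratic, and it can need exponentially many iterations on smooth convex problems with bounded level sets.

The cause is the cubic term in the interpolation conditions. If the terms containing $\sigma_{k+1}$ are deleted from Step 5, then a linear function gives $\gamma_k=1$, $h_{k+1}=0$ and $y_k=0$. With the update skipped, the function values tend to $-\infty$.

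The exponents in Theorem 4.4 are exact, but we do not claim that the lower bounds of Section 5 are the worst possible. Our proofs do not cover the other horizontal vectors and matrix updates allowed in [1], weights that tend to zero, or strongly convex objectives.
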